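\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\ave}{\mathbf E}

\title{One proof for both conservation inequalities\\
for Levin's mutual information of 1974}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1974 Levin stated a deterministic and a probabilistic conservation
inequality for mutual information in infinite binary sequences. A proof of
the latter was given by Vereshchagin in 2019. We derive both from one
observation: a universal machine fed with random bits performs any fixed
randomized algorithmic processing of its oracle with constant positive
probability. The proof needs neither the theory of lower semicomputable
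semimeasures nor effective integration. Its one classical ingredient, the
coding theorem for a single machine, is proved in the text. The
probabilistic inequality is obtained for every distribution that a machine
$T$ computes from the given sequence, with additive constant $K(T)+O(1)$.
\end{abstract}

\section{Finite strings: complexity and mutual information}

\begin{definition}
The mutual information of binary strings $x$ and $y$ is
$$
I(x:y)=K(x)+K(y)-K(x,y).
$$
\end{definition}

Our conventions are these.
\begin{itemize}
\item $\Xi$ and $\Omega$ are the sets of finite and of infinite binary
sequences, and $\Omega_u$ is the set of infinite extensions of $u\in\Xi$.
For $r,s\in\Omega$, the sequence $\pair{r,s}$ is $r_1s_1r_2s_2\ldots$
We write $\ave_r$ and $\ave_s$ for averages over the uniform distribution
on $\Omega$. Logarithms are binary.
\item A \emph{prefix machine} $M$ has an oracle $\gamma\in\Omega$ and reads
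an input $r\in\Omega$ bit by bit. If it halts, it outputs a string
$M^\gamma(r)$. We fix a universal prefix machine $U$: for every $M$ there
is a string $e_M$ such that $U$, having read $e_M$, simulates $M$ on the
rest of the input with the same oracle.
\item If $U^\gamma(r)=x$, the part of $r$ that has been read is a
\emph{description} of $x$ relative to $\gamma$. The prefix complexity
$K^\gamma(x)$ is the least length of such a description. We omit the oracle
when it consists of zeros, and $K(x,y)$ is the complexity of a standard
code of the pair. The other usual definitions~\cite{lv,suv} differ from
this one by $O(1)$, which affects only the constants below.
\item Constants in $O(1)$ depend only on these conventions.
\end{itemize}

The next statement is the coding theorem of Levin, G\'acs and Chaitin for
the machine $U$. We include its classical proof
(cf.~\cite[Proposition~1]{l84}), so that no result on complexity has to be
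quoted.

\begin{theorem}[\cite{l74,gacs,chaitin}]\label{coding}
Let $Q^\gamma(x)$ be the probability that $U^\gamma(r)=x$ for a uniformly
random $r$. There is a constant $C$ such that, for all $\gamma$ and $x$,
$$
2^{-K^\gamma(x)}\le Q^\gamma(x)\le C\cdot2^{-K^\gamma(x)}.
$$
\end{theorem}

\begin{proof}
The left inequality holds because $r$ may start with a shortest description
of $x$.

For the right one, run $U^\gamma$ on all inputs in parallel and list,
without repetitions, the pairs $(x,k)\in\Xi\times\N$ with
$2^{-k}<Q^\gamma(x)$. Allot to each pair in turn the next half-open
interval of length $2^{-k-1}$ in $[0,1)$. There is enough room: if $k_x$ is
the least $k$ listed with $x$, the intervals of $x$ have total length
$2^{-k_x}<Q^\gamma(x)$, and $\sum_xQ^\gamma(x)\le1$. The interval of $(x,k)$
contains a dyadic interval $[0.p,\,0.p+2^{-|p|})$ with $|p|=k+2$. Make the
first such $p$ a codeword for $x$. The intervals are disjoint, so no
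codeword is a prefix of another.

A single prefix machine with oracle $\gamma$ decodes these codewords.
Having read $p$, it searches the list for a codeword starting with $p$. If
that codeword is $p$, it outputs the corresponding $x$; otherwise it reads
one more bit and repeats. Hence $K^\gamma(x)\le k_x+O(1)$, while
$Q^\gamma(x)\le2^{1-k_x}$ by the choice of $k_x$.
\end{proof}

\section{Mutual information in infinite sequences as an expected payoff}

\begin{definition}[Levin \cite{l74}]\label{mi}
For $\gamma,\alpha\in\Omega$, let
$$
I(\gamma:\alpha)=\log\sum_{x,y\in\Xi}2^{I(x:y)-K^\gamma(x)-K^\alpha(y)}.
$$
This is a real number or $+\infty$.
\end{definition}

Fix $\alpha$. Suppose that a computation with output $x$ earns the payoff
$$
w(x)=\sum_{y\in\Xi}2^{I(x:y)-K^\alpha(y)},
$$
and that a computation which never halts earns $0$. On a random input, the
universal machine with oracle $\gamma$ has expected payoff
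$$
W(\gamma)=\ave_r\,w(U^\gamma(r))=\sum_{x\in\Xi}Q^\gamma(x)\,w(x).
$$
Definition~\ref{mi} says that
$2^{I(\gamma:\alpha)}=\sum_x2^{-K^\gamma(x)}w(x)$. So Theorem~\ref{coding}
gives
\begin{equation}\label{payoff}
2^{I(\gamma:\alpha)}\le W(\gamma)\le C\cdot2^{I(\gamma:\alpha)}.
\end{equation}
All functions averaged in this paper are Borel with values in
$[0,+\infty]$, so averages may be iterated.

\section{Conservation inequalities for infinite sequences}

Both inequalities were stated by Levin~\cite{l74}. Vereshchagin proved them
by two separate arguments~\cite[Theorems~5 and~6]{ver}, the probabilistic
inequality being the main result of that paper. We obtain them from a
single statement.

A \emph{randomized operator} $A$ is a machine that has two oracles
$\rho,s\in\Omega$ and prints, bit by bit, a finite or infinite sequence
$A(\rho,s)$. We think of $s$ as its coin tosses. Let $K(A)$ be the
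complexity of its program.

\begin{theorem}\label{operator}
Let $A$ be a randomized operator and let $\rho\in\Omega$ be such that
$A(\rho,s)$ is infinite for almost all $s$. Then for every
$\alpha\in\Omega$,
$$
\ave_s\,2^{I(A(\rho,s):\alpha)}\le2^{I(\rho:\alpha)+K(A)+O(1)}.
$$
\end{theorem}

\begin{proof}
There is a string $q$ of length $K(A)+O(1)$ such that, whenever $A(\rho,s)$
is infinite,
$$
U^\rho(q\pair{r,s})=U^{A(\rho,s)}(r)\quad\text{for all }r,
$$
the two sides being defined simultaneously. Indeed, let $M$ be the prefix
machine that reads a description of an operator $A$, splits the rest of its
input into $r$ and $s$, and runs $U$ on $r$, answering each oracle query by
computing the required bit of $A(\rho,s)$. Take for $q$ the string $e_M$
followed by a shortest description of $A$.

A random input starts with $q$ with probability $2^{-|q|}$. Given this
event, the rest of it is $\pair{r,s}$ with independent uniform $r$ and $s$.
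Since payoffs are nonnegative, we may discard all other inputs:
\begin{equation}\label{key}
W(\rho)\ \ge\ 2^{-|q|}\,\ave_s\ave_r\,w\bigl(U^\rho(q\pair{r,s})\bigr)
\ =\ 2^{-|q|}\,\ave_s\,W(A(\rho,s)).
\end{equation}
Now apply~\eqref{payoff} at both ends.
\end{proof}

For an operator that ignores $s$, this is the deterministic inequality: if
$A(\rho)$ is infinite, then
$$
I(A(\rho):\alpha)\le I(\rho:\alpha)+K(A)+O(1).
$$
For an operator that draws a sample from a distribution, it is the
probabilistic inequality, which is customarily stated in terms of tests.

\begin{definition}
Let $P$ be a probability distribution on $\Omega$. A \emph{$P$-test} is a
Borel function $t:\Omega\to\Z\cup\{+\infty\}$.\footnote{In~\cite{ver} the
range of a test is written as $\N$, but the tests used there are
differences of mutual informations and need not lie in $\N$. The wider
range is necessary: a nonnegative expectation bounded test vanishes almost
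everywhere, and mutual information can be infinite. If only probability
boundedness is wanted, $t$ can be replaced by $\max(t,0)$.} It is
\emph{expectation bounded} if $\int2^t\,dP\le1$. By Markov's inequality it
is then also \emph{probability bounded}, that is,
$P\{t\ge n\}\le2^{-n}$ for all $n\in\N$.
\end{definition}

We say that a machine \emph{computes} $P$ if, given $u$ and $n$, it finds
$P(\Omega_u)$ with error at most $2^{-n}$. This includes the exact
computation of rational values assumed in~\cite{ver}.

\begin{theorem}[\cite{l74}, {\cite[Theorem~6]{ver}}]\label{main}
Suppose that a machine $T$ with oracle $\rho\in\Omega$ computes a
probability distribution $P_\rho$ on $\Omega$. Then for every
$\alpha\in\Omega$ there is an expectation bounded, and hence probability
bounded, $P_\rho$-test $t=t_{\alpha,\rho,T}$ such that
$$
I(\pair{\rho,\omega}:\alpha)\le I(\rho:\alpha)+t(\omega)+c_T
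\quad\text{for all }\omega\in\Omega.
$$
The constant $c_T=K(T)+O(1)$ is independent of $\rho$, $\alpha$ and
$\omega$.
\end{theorem}

\begin{proof}
We sample from $P_\rho$ in the usual way. Assign to the empty string the
interval $(0,1)$, and split the interval of each string $u$ into a left and
a right open interval, possibly empty, of lengths $P_\rho(\Omega_{u0})$ and
$P_\rho(\Omega_{u1})$. Assign these to $u0$ and $u1$. Unless the real number
$0.s$ is one of the countably many endpoints, the strings whose intervals
contain it are the prefixes of one infinite sequence $\omega$. For uniform
$s$, this $\omega$ has distribution $P_\rho$. Its prefixes can be found from
$T,\rho,s$, since a true strict inequality between $0.s$ and an endpoint is
confirmed by sufficiently precise approximations.

Apply Theorem~\ref{operator} to the operator
$A(\rho,s)=\pair{\rho,\omega}$. As $K(A)\le K(T)+O(1)$, we get
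$$
\int2^{I(\pair{\rho,\omega}:\alpha)}\,dP_\rho(\omega)\le
2^{I(\rho:\alpha)+d},
$$
where $d=K(T)+O(1)$ depends only on $T$. If $I(\rho:\alpha)$ is finite,
this shows that
$$
t(\omega)=\bigl\lfloor
I(\pair{\rho,\omega}:\alpha)-I(\rho:\alpha)-d\bigr\rfloor
$$
is expectation bounded (here $\lfloor+\infty\rfloor=+\infty$). If
$I(\rho:\alpha)$ is infinite, take $t=0$. In both cases the required
inequality holds for every $\omega$ with $c_T=d+1$.
\end{proof}

Nothing is assumed about the behaviour of $T$ on other oracles. Thus
Theorem~\ref{main} covers both formulations given in~\cite{ver}: Levin's,
for one distribution computable from one sequence, and the uniform one, for
a family $P_\rho$ computed by the same machine for all $\rho$.

\begin{remark}
The closest earlier proof is Vereshchagin's~\cite{ver}. It considers the
function
$$
f(x,\rho)=\int2^{-K^{\pair{\rho,\omega}}(x)}\,dP_\rho(\omega)
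$$
and rests on three facts. The function $f$ is lower semicomputable
uniformly in $\rho$, which is stated there without details. It is a family
of semimeasures, which is checked. And $2^{-K^\rho(x)}$ dominates every such
family up to a constant factor, which is quoted.

That proof is already short, and ours shares two things with it: the
linearity of $2^{I(\gamma:\alpha)}$ in the weights $2^{-K^\gamma(x)}$, and a
form of the coding theorem. The simplification is that the probabilistic
inequality no longer needs an argument of its own about semimeasures. The
oracle simulation that proves the deterministic inequality in~\cite{ver}
proves both, once the machine is run on a random input instead of a
shortest description. No integral has to be approximated effectively or
normalized, and coding is needed only for the fixed machine $U$. The one
added step is the standard sampling from $P_\rho$.

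The individual devices are known. Levin~\cite[Section~2.3]{l13} describes
Definition~\ref{mi} as an average, and Epstein~\cite{ep} studies the same
average for arbitrary discrete semimeasures. The generation of computable
distributions from fair coins goes back at least to~\cite{zl}, and is
combined with conservation inequalities in~\cite[Section~3]{l13}. For a
different notion of mutual information, Levin~\cite[Section~2.2]{l84}
treats deterministic and random transformations in one statement. A machine
that splits its input in two and computes an oracle from one half is used
by Ebtekar, Hutter and Sutherland~\cite[Appendix~A.1]{ehs}, who also work
with a different notion. What is offered here is the arrangement of these
devices that reduces both inequalities of 1974 to the single
line~\eqref{key}.
\end{remark}

\end{document}
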